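# Optimal Rates for Panel Quantile Regression with Common Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately the slope of a fixed-effects panel quantile regression can be estimated under common shocks. The standard estimator converges at rate $\sqrt T$ in this setting, however large $N$ is. We show that this rate is optimal only if some reweighting of the shocks mimics an identical change of slope in every unit, a condition that fails generically. We construct an estimator that learns to cancel the shocks across units without a factor model, and we find the minimax rate over all designs in which weights of a given size can cancel them. With Lipschitz densities and weights of bounded size, the rate is $\sqrt{NT}$ for $N\le T^{2/3}$, $N^{1/5}T^{7/10}$ for $T^{2/3}\le N\le T^{3/2}$, and $T$ for $N\ge T^{3/2}$. The same estimator attains the efficiency bound when $\sqrt T$ is optimal. Its confidence interval is valid uniformly over strong, weak and absent shocks, provided that $(\log N)/T\to0$.

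## 1 Introduction

Fixed-effects quantile regression (FEQR), due to Koenker (2004), is mostly applied to panels with many units and comparatively few periods. These units usually share aggregate shocks (Andrews, 2005). Chiang, Galvao and Wei (2026), henceforth CGW, let such shocks enter regressors and errors nonparametrically. They prove that FEQR is asymptotically normal even when $T\ll N$, but at rate $\sqrt T$. In terms of rates, a whole cross-section then counts as one observation.

This leaves a basic question open. Do common shocks destroy the information in the cross-section, or does FEQR fail to use it? If the information survives, how much of it can be recovered?

The existing theory of FEQR does not answer this. Kato, Galvao and Montes-Rojas (2012) and Galvao, Gu and Volgushev (2020) obtain $\sqrt{NT}$-normality for independent units in long panels, and Galvao and Wang (2015) combine unit-level estimates efficiently in that setting. Chiang and Wu (2026) and Arellano, Higgins and Weidner (2026) derive and correct the incidental parameter bias of the unsmoothed estimator. Chiang, Galvao, Wei and Wu (2026) do so with additive time effects and independent units.

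In this paper, we answer the question within the CGW model. Units that respond differently to the shocks can be weighted so that their responses cancel. Suppose that an oracle could restore the rate $\sqrt{NT}$ in this way, using weights that are bounded in mean square. We prove that the best feasible rate is then $\sqrt{N_{\rm eff}T}$, where

$$
N_{\rm eff}=\min\left\{N,\ (NT)^{2s/(4s+1)},\ T\right\}\tag{1}
$$

and $s\ge1$ is the smoothness of the error density. CGW work with $s=1$. In that case a square panel permits the rate $T^{9/10}$, over a class that includes designs where FEQR has rate $T^{1/2}$. The middle term of (1) arises because a unit's response depends on its unknown density. The last term arises because a shock of probability $1/T$ may never be observed.

The upper bound follows from an expansion that holds uniformly over the model. This expansion also yields a confidence interval that needs neither a non-degenerate shock nor a long panel, whereas the interval of CGW is justified when one of the two is present. Finally, for a fixed population, we characterise when $\sqrt T$ cannot be improved and show that this case is exceptional.

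A different literature gains precision by modelling the dependence. Factor models are used for means by Pesaran (2006) and Avarucci and Zaffaroni (2019), and for quantiles by Ando and Bai (2020) and Chen, Dolado and Gonzalo (2021). Bai, Choi and Liao (2021) use sparse covariances. We impose neither structure and retain the estimand of CGW, which does not condition on the shocks. Closest in spirit are Arkhangelsky and Korovkin (2019). They learn ridge-penalised unit weights on part of the sample to remove aggregate confounders from a linear model, and obtain the rate $\sqrt T$.

Several tools are borrowed. Conditioning on the shocks to smooth the score is the idea of CGW. Optimal instruments and their regularisation go back to Chamberlain (1987) and Carrasco and Florens (2000). Undersmoothing on separate subsamples follows Newey and Robins (2018), and our leave-one-out argument is in the style of Zhang (2003). The lower bounds use sign mixtures as in Ingster and Suslina (2003) and rare events as in Bahadur and Savage (1956).

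Section 2 introduces the model and the estimator. Section 3 gives the expansion and the minimax rate, and Section 4 treats inference. Section 5 derives the efficiency bound, Section 6 gives two examples, and Section 7 concludes.

### Notations

We write $A'$ for a transpose and $A^*$ for an adjoint. The symbol $\|\cdot\|$ denotes the norm of a vector or the operator norm, and $\|\cdot\|_F$ the Frobenius (Hilbert–Schmidt) norm. All spaces are standard Borel, and limits are taken as $N,T\to\infty$.

## 2 Model and Estimation

Following CGW, let

$$
(Y_{it},X_{it}')=g(A_i,B_t,U_{it}),\qquad Q_\tau(Y_{it}\mid X_{it},A_i)=\alpha_{i0}+X_{it}'\beta_0 .\tag{2}
$$

Here $g$ is an unknown measurable function, $X_{it}\in\mathbb R^p$, and $\tau\in(0,1)$ is fixed. The common shocks $B_t$ are i.i.d., the idiosyncratic shocks $U_{it}$ are i.i.d., and the three latent families are mutually independent. We condition on $\{A_i\}$. The target is $c'\beta_0$ for a unit vector $c$.

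Write $Z_{it}=(1,X_{it}')'$, $\theta_i=(\alpha_{i0},\beta_0')'$, $\epsilon_{it}=Y_{it}-Z_{it}'\theta_i$ and $\psi(e)=\tau-\mathbb 1\{e\le0\}$. Let $S=(0,I_p)$, so that $S\theta_i=\beta_0$. Let $f_i(\cdot\mid x)$ be the density of $\epsilon_{it}$ given $X_{it}=x$.

**Influence functions.** Fix a measurable dictionary of additional instruments $q:\mathbb R^p\to\mathbb H$, where $\mathbb H$ is a separable Hilbert space and $\|q\|\le1$. Until Section 5 any choice is allowed, including $q=0$. Put $\phi_{it}=(Z_{it},q(X_{it}))$ and

$$
m_{it}(\theta)=\psi(Y_{it}-Z_{it}'\theta)\phi_{it},\qquad D_i=\mathbb E[f_i(0\mid X_{it})\phi_{it}Z_{it}']=\begin{pmatrix}H_i\\ G_i\end{pmatrix},
$$

where $H_i$ is the symmetric $(p+1)\times(p+1)$ block. For any $D$ with blocks $H$ and $G$, define the linear map

$$
J(D)(z,\omega)=(SH^{-1}z,\ \omega-GH^{-1}z),\qquad\text{so that}\qquad J(D)Dd=(Sd,0).\tag{3}
$$

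Let $J_i=J(D_i)$ and $\xi_{it}=J_im_{it}(\theta_i)$. The first block of $\xi_{it}$ is the influence function of unit $i$'s own quantile regression slope. The second is that of its overidentifying moments.

**Weights.** Equip $\mathcal H=(\mathbb R^p\times\mathbb H)^N$ with the inner product $\langle w,v\rangle=N^{-1}\sum_i\langle w_i,v_i\rangle$, and let $\xi_t=(\xi_{it})_{i\le N}$. Define $\iota:\mathbb R^p\to\mathcal H$ by $(\iota d)_i=(d,0)$. If $w_i=(a_i,\omega_i)$, then $\iota^*w=N^{-1}\sum_ia_i$, and the projection $\Pi=\mathrm{Id}-\iota\iota^*$ demeans the first block.

Call $w$ *admissible* if $\iota^*w=c$. Each admissible $w$ gives an influence function $\langle w,\xi_t\rangle$ for $c'\beta_0$. Units are independent given $B_t$, so for bounded $\xi_{it}$ its variance is

$$
\sigma^2(w):=\mathbb E\langle w,\xi_t\rangle^2=\operatorname{Var}\big(\mathbb E[\langle w,\xi_t\rangle\mid B_t]\big)+O(\|w\|^2/N).\tag{4}
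$$

FEQR corresponds to $\omega_i=0$ and $a_i=\Gamma_i(N^{-1}\sum_j\Gamma_j)^{-1}c$, where $\Gamma_i=(SH_i^{-1}S')^{-1}$. These weights take no account of the first term in (4). Our benchmark is instead

$$
V(\lambda)=\min_{\iota^*w=c}\left\{\sigma^2(w)+\lambda\|w\|^2\right\},\qquad\lambda>0,\tag{5}
$$

with minimiser $w_\lambda$. Since $\|w\|\ge1$ for admissible $w$, we have $V(\lambda)\ge\lambda$.

**The estimator.** Let $s$ and $C_0$ be the constants of Section 3, and set

$$
r=\max\left\{T^{-1/2},\,(NT)^{-s/(4s+1)}\right\},\qquad h=r^{1/s}.
$$

Let $K$ be a bounded kernel on $[-1,1]$ with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil-1$, and write $K_h=K(\cdot/h)/h$. Let $\mathcal D$ be the closed convex set of $D$ with $H$ symmetric, $\lambda_{\min}(H)\ge1/(2C_0)$ and $\|D\|_F\le2C_0(2+C_0^2)$. Let $J^\dagger$ be $J$ applied after the Frobenius projection onto $\mathcal D$.

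Dropping at most four periods, take $T=5n$ and split the periods into blocks $I_0,\dots,I_4$ of size $n$.

1. For each $i$, compute the quantile regression estimate $\tilde\theta_i$ of $Y_{it}$ on $Z_{it}$ from $I_0$.

2. For $k=1,2$, compute
$$
\hat D_i^k=\frac1n\sum_{t\in I_k}K_h(Y_{it}-Z_{it}'\tilde\theta_i)\phi_{it}Z_{it}',\qquad \hat J_i^k=J^\dagger(\hat D_i^k),\qquad\hat\xi^k_{it}=\hat J_i^km_{it}(\tilde\theta_i).
$$

3. For $t,t'\in I_3$, let
$$
\hat\Omega_{tt'}=n^{-1}\langle\hat\xi_t^2,\Pi\hat\xi^1_{t'}\rangle+\lambda\mathbb 1\{t=t'\},\qquad\hat y_t=n^{-1/2}\langle\iota c,\hat\xi_t^2\rangle .
$$
Put $\hat u=\hat\Omega^{-1}\hat y$ (zero if $\hat\Omega$ is singular) and $\hat w=\iota c-n^{-1/2}\sum_{t\in I_3}\hat u_t\Pi\hat\xi_t^1$.

4. Form the one-step estimates $\hat\mu_i=(S\tilde\theta_i,0)+n^{-1}\sum_{t\in I_4}\hat\xi^2_{it}$.

Define $\hat\beta_c$ and $\hat V$ as the averages of $\langle\hat w,\hat\mu\rangle$ and $\lambda(1+\hat y'\hat u)$, respectively, over the five cyclic relabellings of the blocks. Step 3 solves an $n\times n$ system whatever the size of $N$, and $q$ enters only through inner products.

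## 3 Asymptotic Theory

### 3.1 Oracle Expansion

We use three assumptions, each imposed for all $i$.

**Assumption 1** (Bounded regressors). $\|X_{it}\|\le C_0$.

**Assumption 2** (Smoothness of densities). Given $(X_{it},B_t)=(x,b)$, the error $\epsilon_{it}$ has a density $f_i(\cdot\mid x,b)$ on $\mathbb R$. For a fixed $s\ge1$ and $j=\lceil s\rceil-1$, this density and its first $j$ derivatives are bounded by $C_0$, and its $j$th derivative is $(s-j)$-Hölder with constant $C_0$.

**Assumption 3** (Jacobian matrices). $\lambda_{\min}(H_i)\ge1/C_0$.

For $s=1$, Assumption 2 asks for a bounded Lipschitz density, as CGW do on the support of the error. Assumption 3 is a unit-level rank condition, as in Galvao, Gu and Volgushev (2020). It is stronger than the average rank condition of CGW. Nothing is assumed about the number or strength of the shocks.

Let $\mathcal P$ be the set of processes (2) that satisfy Assumptions 1–3, and let $\mathcal P^\circ$ be the subset that satisfies them with $C_0/2$ in place of $C_0$. For the lower bounds, $C_0$ is taken larger than a constant depending only on $(\tau,p,s)$.

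**Theorem 1** (Oracle expansion). *Suppose that $(\log N)/T\to0$ and $\lambda/r^2\to\infty$. Then, uniformly over $\mathcal P$,*

$$
\hat\beta_c-c'\beta_0=\frac1T\sum_{t=1}^T\langle w_\lambda,\xi_t\rangle+O_p\left(\frac r{\sqrt\lambda}\sqrt{\frac{V(\lambda)}T}\right).
$$

*In particular, $\hat\beta_c-c'\beta_0=O_p\big(\sqrt{V(\lambda)/T}\big)$.*

The proof is in Appendix A.1. The FEQR weights are bounded, so when $\lambda\to0$ the asymptotic variance of $\sqrt T\hat\beta_c$ never exceeds the one obtained by CGW.

**Remark 1** (Intuition behind Theorem 1). A unit's exposure to the shocks is a conditional mean of its score divided by a density. The density estimate has bias $h^s$ and idiosyncratic noise $(Th)^{-1/2}$. Step 3 multiplies two conditionally independent estimates, so the noise averages across units and enters $\hat\Omega$ at order $(NTh)^{-1/2}$. An exposure of size $r$ enters $\hat\Omega$ at order $r^2$. It can therefore be detected and cancelled if $h^s\le r$, $(NTh)^{-1/2}\le r^2$ and $1/T\le r^2$. Our $r$ is the smallest value compatible with these three requirements. ◊

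### 3.2 Minimax Rate

For $R\ge1$, define

$$
\mathcal P(R)=\left\{P\in\mathcal P:\ N\sigma^2(w)+\|w\|^2\le R^2\ \text{ for some admissible }w\right\}.
$$

On this class, an oracle who observed $\langle w,\xi_t\rangle$ would have standard error at most $R/\sqrt{NT}$. With $N_{\rm eff}=\min\{N,r^{-2}\}$ as in (1), put

$$
\Delta=\frac1{\sqrt T}\min\left\{1,\frac R{\sqrt{N_{\rm eff}}}\right\}.
$$

The following is our main result.

**Theorem 2** (Minimax rate). *There are constants $R_0,c_*>0$ such that the following hold for every sequence $R=R_{N,T}\ge R_0$.*

*(i) With the infimum taken over all estimators,*

$$
\liminf\ \inf_{\check\beta}\sup_{P\in\mathcal P(R)}P\left(|\check\beta-c'\beta_0|\ge c_*\Delta\right)\ge\frac14 .
$$

*(ii) If $(\log N)/T\to0$ and $\lambda=Lr^2$, where $L\to\infty$ arbitrarily slowly, then*

$$
\sup_{P\in\mathcal P(R)}P\left(|\hat\beta_c-c'\beta_0|\ge L\Delta\right)\to0 .
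$$

The proof is in Appendix A.2. The estimator does not use $R$, and no logarithmic factor separates the two bounds. For fixed $R$, the optimal rate $1/\Delta$ is of the following order.

| Panel shape | Rate | Rate for $s=1$ |
|---|---|---|
| $N\le T^{2s/(2s+1)}$ | $\sqrt{NT}$ | $\sqrt{NT}$ |
| $T^{2s/(2s+1)}\le N\le T^{(2s+1)/(2s)}$ | $\sqrt T\,(NT)^{s/(4s+1)}$ | $N^{1/5}T^{7/10}$ |
| $N\ge T^{(2s+1)/(2s)}$ | $T$ | $T$ |

**Remark 2** (Scope of the lower bound). The proof of (i) uses a shock with at most three values, and it remains valid if the shock is observed. Neither a finite number of factors nor data on them would improve the rate. ◊

**Remark 3** (Serial dependence). If $\{B_t\}$ is stationary and $M$-dependent for a known fixed $M$, retaining every $(M+1)$th period returns us to the i.i.d. case. The minimax rate is thus unchanged. ◊

## 4 Statistical Inference

The minimised ridge criterion $\hat V$ serves as a variance estimator. With $\Phi$ the standard normal distribution function, let

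$$
\mathrm{CI}=\Big[\hat\beta_c\pm\Phi^{-1}(1-\alpha/2)\sqrt{|\hat V|/T}\Big],\qquad 0<\alpha<1/2 .
$$

**Theorem 3** (Uniform inference).

*(i) Under the conditions of Theorem 1, $\hat V/V(\lambda)\to1$ in probability uniformly over $\mathcal P$, and*

$$
\liminf\inf_{P\in\mathcal P}P(c'\beta_0\in\mathrm{CI})\ge1-\alpha.\tag{6}
$$

*Coverage tends to $1-\alpha$ along sequences with $\lambda\|w_\lambda\|^2=o(V(\lambda))$.*

*(ii) There is a constant $C$ such that every interval satisfying (6) obeys, for all $\kappa>0$,*

$$
\liminf\inf_{P\in\mathcal P^\circ}P(\text{length}\ge\kappa/T)\ge1-2\alpha-C\kappa .
$$

The proof is in Appendix A.3.

**Remark 4** (The price of robustness). On $\mathcal P(R)$, the length of $\mathrm{CI}$ is $O_p(\sqrt L\Delta)$ when $\lambda=Lr^2$. Part (ii) applies even at processes with independent units. Hence, when $N\gg T$, no interval can be uniformly robust to common shocks and also shrink at rate $\sqrt{NT}$ in their absence. We do not claim that $\mathrm{CI}$ is shortest at every process. With independent units and $T^{2s/(2s+1)}\ll N\ll T$, it is longer than the classical interval. ◊

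## 5 Extension: The Efficiency Bound in a Fixed Population

Now hold $g$ and the latent distributions fixed, and let the $A_i$ be i.i.d. Suppose that Assumptions 1–3 hold with $C_0/2$ for almost every value of $A_i$. Write $(A,B,X,\epsilon)$ for a generic draw and $f=f(0\mid A,X)$.

Call a mean-zero function $\ell\in L^2(B)$ a *slope tilt* with direction $d\in\mathbb R^p$ if, for some function $d_0$,

$$
\mathbb E[\ell(B)\psi(\epsilon)\mid A,X]=f\cdot\{d_0(A)+X'd\}.\tag{7}
$$

To first order, multiplying the law of $B$ by $1+\vartheta\ell$ then keeps every unit's conditional quantile linear and moves every slope by the same amount $\vartheta d$. Define

$$
V^*=\sup\left\{(c'd)^2:\ \ell\text{ is a slope tilt with direction }d,\ \mathbb E\ell(B)^2\le1\right\}.
$$

Let $P$ be the law of the data given $\{A_i\}$. A sequence $P_T\in\mathcal P$ is *nearby* if the total variation distance between the laws of one cross-section under $P_T$ and $P$ tends to zero. An estimator $\check\beta$ has *local variance at most* $v>0$ if, for every nearby sequence, every $x>0$ and both signs,

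$$
\limsup P_T\left(\pm\sqrt T\{\check\beta-c'\beta_0(P_T)\}\ge x\right)\le1-\Phi(x/\sqrt v).
$$

**Assumption 4** (Rich dictionary). The functions $\langle\omega,q(\cdot)\rangle$, $\omega\in\mathbb H$, uniformly approximate every continuous function on $\{\|x\|\le C_0\}$.

The feature map of a Gaussian kernel satisfies this assumption.

**Theorem 4** (Efficiency bound). *For almost every realisation of $\{A_i\}$, the following hold.*

*(i) If an estimator has local variance at most $v$, then $v\ge V^*$.*

*(ii) Suppose that Assumption 4 and the conditions of Theorem 1 hold, and that $\lambda\to0$. Then $\sqrt T(\hat\beta_c-c'\beta_0)\to_d\mathcal N(0,V^*)$ under $P$, and $\hat\beta_c$ has local variance at most $v$ for every positive $v\ge V^*$.*

Thus $\sqrt T$ is the optimal rate exactly when (7) has a solution with $c'd\ne0$. Equation (7) asks a single function of the shock to satisfy a restriction for every type of unit, and this is exceptional.

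**Proposition 1** (The bound is generically zero). *Fix an atomless law for $A$. Measure the distance between two populations by the total variation distance between their laws of $(A_i,Y_{i1},X_{i1})_{i=1,2}$. For every $v>0$, the set $\{V^*\ge v\}$ is closed and nowhere dense.*

Both proofs are in Appendix A.4. Whenever $V^*=0$ and the CGW variance of the FEQR estimate of $c'\beta_0$ is positive, FEQR has asymptotic relative efficiency zero. Proposition 1 is qualitative, and the size of the gain at a given $(N,T)$ is described by $V(\lambda)$.

## 6 Examples

**Example 1** (Every unit is exposed, yet the shocks cancel). Let $A_i=(\alpha_{i0},\pi_i,\nu_i)$ be i.i.d., with $\pi_i\in[1/4,3/4]$ non-degenerate and independent of $\nu_i$. Let $B_t=(B_{1t},B_{2t})$ and $U_{it}=(U_{1it},U_{2it})$ have independent components, where $B_{1t}$ is a fair sign. Generate $X_{it}\in\{-1,1\}$ from $(\pi_i,B_{1t},U_{1it})$ with $\mathbb E[X_{it}\mid B_t]=\pi_iB_{1t}$. Let $\epsilon_{it}$ be any function of $(\nu_i,B_{2t},U_{2it})$ that has $\tau$-quantile zero and satisfies our assumptions.

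Write $\mu_i(b)=\mathbb E[\psi(\epsilon_{it})\mid B_{2t}=b]$, and suppose that its population average $\mu$ is not zero. The common-shock variance in CGW is $\Sigma=(\mathbb E\pi_i)^2\,\mathbb E\mu(B_{2t})^2>0$, so FEQR has rate $\sqrt T$.

Given $B_t$, the first block of $\xi_{it}$ has mean $\pi_iB_{1t}\mu_i(B_{2t})/f_i(0)$. Take $\omega_i=0$ and $a_i=1-\bar\pi(\pi_i-\bar\pi)/\hat\sigma_\pi^2$, using the sample mean and variance of the $\pi_i$. These weights average to one and satisfy $\sum_ia_i\pi_i=0$. We may therefore centre $\mu_i/f_i(0)$ at its population mean, and the first term of (4) is $O_p(1/N)$ over the draw of $\{A_i\}$.

For a large fixed $R$, the design thus lies in $\mathcal P(R)$ with probability close to one, and the rates in the table are attained. The functions $\mu_i$ may span an infinite-dimensional space.

**Example 2** (A shock that cannot be cancelled). The simulations of CGW use $Y_{it}=\alpha_i+\beta X_{it}+(1+\gamma X_{it})e_{it}$. Here $e_{it}$ is standard normal, independent of $(\alpha_i,X_{it})$, and loads identically on the shock in every unit. Truncate their nonnegative regressor so that Assumption 1 holds.

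Then $\ell(B)=\mathbb E[\psi(\epsilon)\mid A,X,B]$ depends on $B$ alone. Also $f=\varphi/(1+\gamma X)$, where $\varphi$ is the standard normal density at its $\tau$-quantile. So $\ell$ solves (7) with $d=\gamma\,\mathbb E\ell^2/\varphi$. Hence $V^*\ge\gamma^2\mathbb E\ell^2/\varphi^2>0$ for $\gamma\ne0$, and $\sqrt T$ is optimal in that design.

## 7 Conclusion

Common shocks limit every estimator to the rate $\sqrt T$ only when they can imitate a common change of slope. When weights of bounded size can cancel them, a cross-section of $N$ units is worth $\min\{N,(NT)^{2s/(4s+1)},T\}$ independent units in the minimax sense. One estimator attains the optimal rate in both cases and supports uniformly valid inference.

The gains rely on the common slope in (2). With heterogeneous slopes, the weights, which may be negative, change the estimand. The results are also asymptotic, and the tuning uses $s$ and $C_0$. Finite-sample performance, data-driven tuning and efficient constants under serial dependence remain to be studied.

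# Appendix

### Notations

Constants $C$ do not depend on $i$, $N$, $T$ or the process in $\mathcal P$. Stochastic orders are proved along arbitrary sequences in $\mathcal P$, so they are uniform. The definitions of $r$ and $h$, with $s\ge1$, give

$$
\frac1T\le r^2,\qquad\frac1{Th}\le r,\qquad\frac1{NT}\le\frac1{NTh}\le r^4.\tag{8}
$$

Write $V=V(\lambda)$ and $\eta=r/\sqrt\lambda\to0$. Then $1/(n\lambda)\le5\eta^2$.

Fix one labelling of the blocks and put $\delta_i=\tilde\theta_i-\theta_i$. Let $\mathcal F_0$ be generated by the latent variables in $I_0$, and $\mathcal F$ by those in $I_0\cup I_1\cup I_2$. Let $\mathcal G$ be generated by all $B_t$ and by the $U_{it}$ with $t\notin I_1\cup I_2$. Given $\mathcal G$, the $2N$ operators $\hat J^k_i$ are independent. Their means $\bar J_i^k=\mathbb E[\hat J_i^k\mid\mathcal G]$ depend only on $\tilde\theta_i$ and $\{B_t\}_{t\in I_k}$, so they are $\mathcal F$-measurable.

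Let $\hat\zeta=\hat\mu-\iota\beta_0$, that is,

$$
\hat\zeta_i=(S\delta_i,0)+\hat J_i^2\bar m_i,\qquad\bar m_i=\frac1n\sum_{t\in I_4}m_{it}(\tilde\theta_i).
$$

Define $\bar\xi_t^k$ and $\bar\zeta$ by replacing $\hat J$ with $\bar J$. All of $\xi_{it}$, $\hat\xi^k_{it}$ and $\bar\xi^k_{it}$ are bounded by $C$.

For $I\subset I_3\cup I_4$, define $\hat\Omega$, $\hat y$ and $\hat u$ as in Step 3 with $I$ in place of $I_3$, keeping the normalisation $n$. Let $M,M_1,M_2:\mathcal H\to\mathbb R^I$ have rows $n^{-1/2}\Pi\xi_t$, $n^{-1/2}\Pi\bar\xi^1_t$ and $n^{-1/2}\Pi\bar\xi_t^2$, and let $y_t=n^{-1/2}\langle\iota c,\xi_t\rangle$. Put

$$
\Omega=MM^*+\lambda\,\mathrm{Id},\quad\Xi_I=\hat\Omega-\lambda\,\mathrm{Id}-M_2M_1^*,\quad\bar w_I=\iota c-M_1^*\hat u,\quad\hat V_I=\lambda(1+\hat y'\hat u),
$$

and write $\bar w=\bar w_{I_3}$. Finally, let

$$
\|w\|_I^2=\frac1n\sum_{t\in I}\langle w,\xi_t\rangle^2+\lambda\|w\|^2 .
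$$

For $w=\iota c-v$ with $v=\Pi v$, this equals $\|y-Mv\|^2+\lambda\|v\|^2+\lambda$. Its admissible minimiser and its minimum are therefore

$$
w_I=\iota c-M^*\Omega^{-1}y,\qquad V_I=\lambda(1+y'\Omega^{-1}y).
$$

## A Proof of the Main Results

### A.1 Proof of Theorem 1

Since $\iota^*\hat w=c$, we have $\langle\hat w,\hat\mu\rangle-c'\beta_0=\langle\hat w,\hat\zeta\rangle$. By Lemmas 4 and 6, and because $r\le1$ and $V\ge\lambda$,

$$
\langle\hat w,\hat\zeta\rangle-\langle\bar w,\bar\zeta\rangle=O_p\left((1+\sqrt V/\lambda)\,r^2T^{-1/2}\right)=O_p\big(\eta\sqrt{V/T}\big).
$$

Condition on the first four blocks, which determine $\bar w$, and consider

$$
\langle\bar w,\bar\zeta\rangle-\frac1n\sum_{t\in I_4}\langle w_\lambda,\xi_t\rangle .
$$

Its conditional mean is $\langle\bar w,\mathbb E[\bar\zeta\mid\mathcal F]\rangle$. By Lemmas 3(c) and 6, this is $O_p(\sqrt{V/\lambda}\,rT^{-1/2})=O_p(\eta\sqrt{V/T})$.

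Up to an additive constant, the displayed difference is the average of the conditionally i.i.d. variables $\langle\bar w-w_\lambda,\xi_t\rangle+\langle\bar w,\bar\xi_t^2-\xi_t\rangle$. By Lemmas 3(b) and 6, its conditional variance is at most

$$
\frac2n\left\{\sigma^2(\bar w-w_\lambda)+\|\bar w\|^2O_p(r^2)\right\}=O_p(\eta^2V/T).
$$

Chebyshev's inequality gives the expansion for one labelling. Each block serves as $I_4$ exactly once, so averaging proves the theorem. ∎

### A.2 Proof of Theorem 2

**(ii).** On $\mathcal P(R)$ we have $V(\lambda)\le R^2\max\{1/N,\lambda\}$. Taking $w=\iota c$ also gives $V(\lambda)\le C+\lambda$. Hence $V(\lambda)/T\le CL\Delta^2$, and Theorem 1 shows that the error is $O_p(\sqrt L\Delta)$.

**(i).** Symbols introduced in this proof are local to it. It suffices to treat $p=1$. For larger $p$, use the regressor below in direction $c$, and independent fair signs with zero slopes in the orthogonal directions.

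*Step 1: ingredients.* Put

$$
\varrho=N_{\rm eff}^{-1/2},\qquad h_0=\varrho^{1/s}\ge\varrho\ge T^{-1/2},\qquad\rho=\min\{R/R_0,1/\varrho\}\ge1 .
$$

Then $\rho\varrho/\sqrt T\ge\Delta/R_0$.

Let $F$ be a distribution function with $F(0)=\tau$ whose density is smooth, compactly supported and equal to a constant $f_0>0$ on $[-2,2]$. Let $\Psi$ be smooth, supported in $[-2,2]$ and equal to one on $[-1,1]$. Define

$$
F_{\mu,\nu}(y)=F(y)-f_0\mu\Psi(y)+f_0\nu y\Psi(y/h_0).
$$

Fix $c_0\le1/3$ so small that, for $|\mu|,|\nu|\le3c_0$, this is a distribution function with density at least $f_0/2$ on $[-2,2]$. If also $|\nu|\le h_0^s$, the density satisfies Assumption 2.

The family is affine in $\mu$. Moreover, $F_{\mu,\nu}(y)=\tau+f_0\{(1+\nu)y-\mu\}$ for $|y|\le h_0$, and for $|y|\le1$ if $\nu=0$. Set $\delta=c_0\varrho$, so that $\rho\delta\le c_0$.

Let $X_{it}\in\{0,1\}$ be fair coins, independent of each other and of the shocks. If $f_{ix}$ is the density at the conditional quantile given $X_{it}=x$, the first block of $\xi_{it}$ is

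$$
\xi_{it}^\beta=2\psi(\epsilon_{it})\{X_{it}/f_{i1}-(1-X_{it})/f_{i0}\}.\tag{9}
$$

As a prior, give the units independent fair signs $v_i,\tilde v_i$. With probability tending to one, the sample second-moment matrix of $(1,v_i,\tilde v_i)$ has eigenvalues at least $1/2$. On that event, for any $|x|\le\rho$, there are scalars $a_i$ with

$$
\frac1N\sum_ia_i(1,v_i,\tilde v_i)=(1,\rho,x),\qquad\frac1N\sum_ia_i^2\le6\rho^2.\tag{10}
$$

If such weights make $\sum_ia_i\mathbb E[\xi^\beta_{it}\mid B_t]$ vanish, then (4) gives $N\sigma^2(w)+\|w\|^2\le C\rho^2$ for $w_i=(a_i,0)$. The process then lies in $\mathcal P(R)$, provided $R_0$ is large.

We compare the hypotheses $\vartheta=0$ and $\vartheta=\kappa/\sqrt T$, for a small constant $\kappa$.

*Step 2: the construction when $N_{\rm eff}<T$.* Let $B_t\in\{-1,1\}$ have mean $\vartheta$. Define $\nu_i$ by $(1+\nu_i)^{-1}=1+\delta v_i$, so that $|\nu_i|\le2\delta\le h_0^s$. Given $B_t$, draw $Y_{it}$ from

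$$
F_{c_0B_t,\ \nu_i}\quad\text{if }X_{it}=0,\qquad F_{c_0(1+\rho\delta)B_t+c_0\vartheta\delta v_i,\ 0}\quad\text{if }X_{it}=1 .
$$

After averaging over $B_t$, the two $\tau$-quantiles are $c_0\vartheta(1+\delta v_i)\in[0,h_0]$ and $c_0\vartheta(1+\rho\delta+\delta v_i)$. Thus (2) holds with the common slope $\beta_0=c_0\vartheta\rho\delta$. We have $f_{i1}=f_0$ and $f_{i0}=f_0/(1+\delta v_i)$, so (9) gives

$$
\mathbb E[\xi_{it}^\beta\mid B_t]=c_0\delta(\rho-v_i)(B_t-\vartheta).
$$

The weights (10) cancel this term.

*Step 3: the distance between the two mixtures.* The laws of $\{B_t\}_{t\le T}$ have chi-square divergence $(1+\kappa^2/T)^T-1\le C\kappa^2$. Now condition on all shocks and regressors, so that units are independent, and fix one unit.

Given its sign $v$, its outcomes with $X_{it}=0$ have a joint density $p_v$ that is the same under both hypotheses. The posterior mean of $v$ given these outcomes is $m=(p_+-p_-)/(p_++p_-)$. For one observation, the two densities differ by at most $C\delta$, and only on $[-2h_0,2h_0]$. Subadditivity of the squared Hellinger distance gives

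$$
\mathbb Em^2=\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le\int(\sqrt{p_+}-\sqrt{p_-})^2\le CT\varrho^2h_0 .
$$

Also $m^2\le1$.

Under $\vartheta=0$, the outcomes with $X_{it}=1$ do not depend on $v$. Under the alternative, each has relative density $1+v\chi_t$, where $\mathbb E\chi_t=0$ and $|\chi_t|\le C\vartheta\delta$. Put $\gamma=\sum_t\mathbb E\chi_t^2\le C\kappa^2\varrho^2$. The unit's likelihood ratio is

$$
\mathcal L=\sum_{v=\pm1}\frac{1+vm}2\prod_{t:X_{it}=1}(1+v\chi_t).
$$

Under $\vartheta=0$, independence and $1+x\le e^x$ give

$$
\mathbb E\mathcal L^2\le\mathbb E\sum_{v,v'=\pm1}\frac{(1+vm)(1+v'm)}4e^{vv'\gamma}=\cosh\gamma+\mathbb E[m^2]\sinh\gamma .
$$

Since $Th_0\ge1$, it follows that

$$
N(\mathbb E\mathcal L^2-1)\le C\kappa^2N\varrho^2\min\{1,T\varrho^{2+1/s}\}\le C\kappa^2 .
$$

The last step holds because $\varrho$ equals either $N^{-1/2}$ or $(NT)^{-s/(4s+1)}$. Multiplying over units bounds the conditional chi-square divergence by $e^{C\kappa^2}-1$. The total variation distance between the two mixtures is therefore at most $C\kappa$.

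*Step 4: the case $N_{\rm eff}=T$.* Here $\delta=c_0/\sqrt T$. Let $B_t$ take an additional value $\star$ with probability $\pi=\kappa/T$, and otherwise be a sign with mean $\vartheta$. Draw $Y_{it}$ from $F$ if $X_{it}=0$ and from $F_{\mu_i(B_t),0}$ if $X_{it}=1$, where

$$
\mu_i(\pm1)=\pm\delta(\rho-v_i)+c_0\pi\tilde v_i,\qquad\mu_i(\star)=(1-\pi)(\delta\vartheta v_i/\pi-c_0\tilde v_i).
$$

Since $\delta\vartheta/\pi\in\{0,c_0\}$, we have $|\mu_i|\le3c_0$. Model (2) holds with $\alpha_{i0}=0$ and the common slope $\beta_0=\mathbb E\mu_i(B_t)=(1-\pi)\vartheta\rho\delta$. By (9), $\mathbb E[\xi_{it}^\beta\mid B_t]=\mu_i(B_t)-\beta_0$.

Use (10) with $x=\beta_0/(c_0\pi)\in[0,\rho]$. The weighted exposure vanishes at $B_t=\pm1$. It has mean zero, so it also vanishes at $\star$.

If $\star$ does not occur, the hypotheses differ only in the law of the signs. Their total variation distance is thus at most $T\pi+C\kappa$.

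*Step 5: conclusion.* Choose $\kappa$ so that the total variation distance is at most $1/4$ in both cases. The slopes under the two hypotheses differ by at least $2c_*\Delta$, for a constant $c_*>0$. For any estimator, the two mixture probabilities of an error of at least $c_*\Delta$ then sum to at least $3/4$. Both priors put mass $1-o(1)$ on $\mathcal P(R)$, which proves (i). ∎

### A.3 Proof of Theorem 3

**(i).** Lemma 6 gives $\hat V/V\to_p1$. The variables $\langle w_\lambda,\xi_t\rangle/\sqrt V$ are i.i.d. and centred, with variance at most one. They are bounded by $C\|w_\lambda\|/\sqrt V\le C/\sqrt\lambda=o(\sqrt T)$, so Lindeberg's condition holds.

Along any subsequence with $\sigma^2(w_\lambda)/V\to\varsigma^2\in[0,1]$, Theorem 1 therefore gives

$$
\sqrt{T/|\hat V|}\,(\hat\beta_c-c'\beta_0)\to_d\mathcal N(0,\varsigma^2).
$$

Both coverage statements follow.

**(ii).** Given $P\in\mathcal P^\circ$, move the slope to $\beta_0+\kappa c/T$ and keep the intercepts. The quantile restriction then fails by at most $C\kappa/T$. Lemma 7 gives $P^*\in\mathcal P$ with the new slope, under which the law of the whole sample is within total variation distance $C\kappa$ of its law under $P$. Under $P$, the interval thus contains both targets with probability at least $1-2\alpha-C\kappa-o(1)$. ∎

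### A.4 Proof of Theorem 4 and Proposition 1

*Step 1: duality.* Let $\mathcal Z=\{z\in L^2(A,X):\mathbb E[zf\mid A]=0\}$ and $\Lambda z=\mathbb E[z\psi(\epsilon)\mid B]$. The set $\mathcal Z_c=\{z\in\mathcal Z:\mathbb E[zfX]=c\}$ contains $c'SH(A)^{-1}Z$. Let $\ell$ be the element of least norm in the closure of $\Lambda\mathcal Z_c$. It has mean zero.

By minimality, $\ell$ is orthogonal to $\Lambda z$ whenever $z\in\mathcal Z$ and $\mathbb E[zfX]=0$. Hence there is $d\in\mathbb R^p$ with

$$
\mathbb E[\ell\,\Lambda z]=d'\mathbb E[zfX]\qquad\text{for all }z\in\mathcal Z.
$$

Letting $\Lambda z\to\ell$ with $z\in\mathcal Z_c$ gives $c'd=\mathbb E\ell^2$. The display also says that $\mathbb E[\ell\psi(\epsilon)\mid A,X]-fX'd$ is orthogonal to $\mathcal Z$, so it has the form $fd_0(A)$. Thus $\ell$ is a slope tilt, and $V^*\ge\mathbb E\ell^2$.

Conversely, a slope tilt $\tilde\ell$ with direction $\tilde d$ has $\mathbb E[\tilde\ell\,\Lambda z]=c'\tilde d$ for every $z\in\mathcal Z_c$. The Cauchy–Schwarz inequality now yields

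$$
V^*=\mathbb E\ell^2=c'd=\inf_{z\in\mathcal Z_c}\mathbb E(\Lambda z)^2.\tag{11}
$$

Put $d_i=(d_0(A_i),d')'$. By (7), $\mathbb E[\ell(B_t)m_{it}(\theta_i)]=D_id_i$. In particular the $d_i$ are bounded, and (3) gives $\mathbb E[\ell(B_t)\xi_{it}]=(d,0)$. Every admissible $w$ therefore has $\mathbb E[\ell(B_t)\langle w,\xi_t\rangle]=V^*$, so

$$
\sigma^2(w)\ge V^*.\tag{12}
$$

*Step 2: approximation.* We claim that

$$
V^*=\inf_w\mathbb E\big(\mathbb E[\langle w(A),\xi\rangle\mid B]\big)^2,\tag{13}
$$

where $w=(a,\omega)$ ranges over bounded measurable functions with $\mathbb Ea(A)=c$. The argument for (12) shows that the infimum is at least $V^*$.

For the reverse inequality, take $z\in\mathcal Z_c$ and $a(A)=\mathbb E[zfX\mid A]$. By Assumption 4, the functions $\tilde z=\langle\omega(A),q(X)\rangle$ with simple $\omega$ are dense in $L^2(A,X)$. By (3),

$$
\langle w(A),\xi\rangle=\psi(\epsilon)\left\{\tilde z-\mathbb E[(\tilde z-z)fZ'\mid A]\,H(A)^{-1}Z\right\}.
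$$

This tends to $\psi(\epsilon)z$ in $L^2$ as $\tilde z\to z$. Approximating $a$ by bounded functions with mean $c$, and using (11), proves (13).

*Step 3: proof of (ii).* Fix $w(\cdot)$ as in (13), and define admissible weights

$$
w_i=w(A_i)+\Big(c-N^{-1}\sum_ja(A_j),\,0\Big).
$$

They are bounded. By (4) and the strong law of large numbers in $L^2(B)$, their variance $\sigma^2(w)$ converges almost surely to the expression in (13). By Lemma 8, it has the same limit along every nearby sequence.

Take a countable minimising sequence in (13). Since $\lambda\to0$, we obtain $\limsup V(\lambda)\le V^*$ along every nearby sequence. As in Appendix A.3, all subsequential limits of $\sqrt T(\hat\beta_c-c'\beta_0)$ are then centred normal with variance at most $V^*$. Under $P$, (12) makes the variance exactly $V^*$.

*Step 4: proof of (i).* Suppose that $V^*>0$. Truncate $\ell$ at $b_T\sqrt T$ and recentre it to obtain $\ell_T$. If $b_T\to0$ slowly enough, then $\ell_T\to\ell$ in $L^2$ and $\mathbb E|\ell_T-\ell|=o(T^{-1/2})$.

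Put $\vartheta=\kappa/\sqrt T$, multiply the law of $B_t$ by $1+\vartheta\ell_T$, and set $\theta_i^*=\theta_i+\vartheta d_i$. Write $\psi^0=\psi(\epsilon_{it})$ and $\psi^*=\psi(\epsilon_{it}-\vartheta Z_{it}'d_i)$. Then

$$
\mathbb E[(1+\vartheta\ell_T)\psi^*\mid X_{it}]=\mathbb E[\psi^*+\vartheta\ell\psi^0\mid X_{it}]+\vartheta\mathbb E[\ell(\psi^*-\psi^0)\mid X_{it}]+\vartheta\mathbb E[(\ell_T-\ell)\psi^*\mid X_{it}].
$$

The first term is $O(\vartheta^2)$ by (7) and the Lipschitz property of the density. The second has $L^1$ norm $O(\vartheta^2)$, because the density given $(X_{it},B_t)$ is bounded. The third has $L^1$ norm $o(1/T)$. These bounds are uniform in $i$.

Lemma 7 now gives a nearby sequence $P_T\in\mathcal P$, using an additional state of probability at most $C\kappa^2/T$. Its target is $c'\beta_0+\kappa V^*/\sqrt T$.

Under $P$, the log likelihood ratio $\sum_t\log\{1+\vartheta\ell_T(B_t)\}$ converges to $\mathcal N(-\kappa^2V^*/2,\kappa^2V^*)$. The total variation distance between the samples under $P$ and $P_T$ is thus at most $2\Phi(\kappa\sqrt{V^*}/2)-1+C\kappa^2+o(1)$.

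Consider the event that $\check\beta$ exceeds the midpoint of the two targets. If $\check\beta$ has local variance at most $v$, comparing the two probabilities of this event gives

$$
2\Phi\left(\frac{\kappa V^*}{2\sqrt v}\right)-1\le2\Phi\left(\frac{\kappa\sqrt{V^*}}2\right)-1+C\kappa^2 .
$$

Dividing by $\kappa$ and letting $\kappa\downarrow0$ yields $v\ge V^*$.

*Step 5: proof of Proposition 1.* The bound $V^*$ does not depend on $q$, so we may impose Assumption 4. The expression in (13) equals $\mathbb E[\langle w(A_1),\xi_{11}\rangle\langle w(A_2),\xi_{21}\rangle]$. Lemma 8, applied conditionally on $A$, shows that it is continuous in the population. Hence $V^*$ is upper semicontinuous, and $\{V^*\ge v\}$ is closed.

Take a set $\mathcal A_0$ of types with small probability $\pi>0$. For these types, replace $B_t$ in (2) by an independent copy that is absorbed into $U_{it}$. This preserves the model and the assumptions, and it moves the population by at most $2\pi$. The choice $w(A)=(c\,\mathbb 1\{A\in\mathcal A_0\}/\pi,0)$ in (13) gives $V^*=0$. So $\{V^*=0\}$ is dense. ∎

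## B Auxiliary Lemmas

Lemmas 1–6 hold under the conditions of Theorem 1.

**Lemma 1** (Pilot estimates). *$N^{-1}\sum_i\|\delta_i\|^4=O_p(T^{-2})$.*

*Proof.* Let $Q_i(d)$ be the increase in unit $i$'s average check loss on $I_0$ when $\theta_i$ is replaced by $\theta_i+d$. Assumptions 2 and 3 give $\mathbb EQ_i(d)\ge\|d\|^2/(4C_0)$ for $\|d\|\le x_0$, where $x_0>0$ is a constant. By symmetrisation and contraction, $W=\sup_{\|d\|\le x}|Q_i(d)-\mathbb EQ_i(d)|$ has mean at most $Cx/\sqrt n$. One observation changes $W$ by at most $Cx/n$.

For $x\le x_0$, convexity shows that $\|\delta_i\|\ge x$ implies $W\ge x^2/(4C_0)$. The bounded differences inequality then gives $P(\|\delta_i\|\ge x)\le Ce^{-nx^2/C}$. Hence $\mathbb E[\|\delta_i\|^4\mathbb 1\{\|\delta_i\|\le x_0\}]\le CT^{-2}$. Since $(\log N)/T\to0$, we also have $\max_i\|\delta_i\|\le x_0$ with probability tending to one. ∎

**Lemma 2** (Jacobian estimates). *For $k=1,2$ and every $\mathcal G$-measurable vector $x$,*

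$$
\mathbb E[\|(\hat J_i^k-\bar J_i^k)x\|^2\mid\mathcal G]\le CNr^4\|x\|^2,\qquad\mathbb E[\|\bar J_i^k-J_i\|^2\mid\mathcal F_0]\le C(r^2+\|\delta_i\|^2).
$$

*Proof.* Let $\bar D=\mathbb E[\hat D_i^k\mid\mathcal G]$. Given $\mathcal G$, the summands of $\hat D^k_i$ are independent with second moments at most $C/h$. So $\mathbb E[\|\hat D_i^k-\bar D\|_F^2\mid\mathcal G]\le C/(Th)$. The map $J^\dagger$ is Lipschitz, and a variance is at most the mean squared deviation from any fixed point. Taking that point to be $J^\dagger(\bar D)x$ and using (8) proves the first bound.

Given $\mathcal F_0$, $\bar D$ is an average of $n$ i.i.d. functions of $B_t$. They are bounded by $C$, uniformly in $h$, because the conditional densities are bounded. Their mean is

$$
\mathbb E\Big[\int K(e)f_i(Z_{it}'\delta_i+he\mid X_{it})\,de\ \phi_{it}Z_{it}'\ \Big|\ \mathcal F_0\Big]=D_i+O(h^s+\|\delta_i\|).
$$

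Therefore $\mathbb E[\|\bar D-D_i\|_F^2\mid\mathcal F_0]\le C(r^2+\|\delta_i\|^2)$.

Among operators with symmetric first block, $J^\dagger$ equals the smooth map $J$ on a ball of fixed radius around $D_i$. Being also Lipschitz, it differs from its linearisation at $D_i$ by at most $C\|D-D_i\|_F^2$ for all such $D$. Since $\bar D$ is bounded, taking expectations given $\mathcal G$ yields

$$
\|\bar J_i^k-J_i\|\le C\{\|\bar D-D_i\|_F+1/(Th)\}.
$$

The second bound follows from (8). ∎

**Lemma 3** (Smoothed scores).

*(a) For $k=1,2$, $\sup_{\|w\|\le1}n^{-1}\sum_{t\in I_3}\langle w,\bar\xi_t^k-\xi_t\rangle^2=O_p(r^2)$.*

*(b) For $t\in I_4$, $\sup_{\|w\|\le1}\mathbb E[\langle w,\bar\xi_t^2-\xi_t\rangle^2\mid\mathcal F]=O_p(r^2)$.*

*(c) $\|\mathbb E[\bar\zeta\mid\mathcal F]\|=O_p(rT^{-1/2})$.*

*Proof.* Condition on $\mathcal F$ and all shocks. The vector $J_i\{m_{it}(\tilde\theta_i)-m_{it}(\theta_i)\}$ is bounded, and it is nonzero with probability at most $C\|\delta_i\|$. Let $e_{it}$ be this vector minus its conditional mean. Then

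$$
\|\bar\xi_{it}^k-\xi_{it}-e_{it}\|\le C(\|\bar J_i^k-J_i\|+\|\delta_i\|).
$$

The right side does not depend on $t$, and its mean square over $i$ is $O_p(r^2)$ by Lemmas 1 and 2. It remains to treat $e_t=(e_{it})_i$.

The $e_{it}$ are conditionally independent, centred and bounded, with second moments at most $C\|\delta_i\|$. By Lemma 1 and (8),

$$
\gamma:=N^{-2}\sum_i\|\delta_i\|^2=O_p(r^4).
$$

The supremum in (a), applied to $e_t$, is the largest eigenvalue of the matrix $(n^{-1}\langle e_t,e_{t'}\rangle)$. Its diagonal entries are at most $C/n$. Its off-diagonal part has conditional expected squared Frobenius norm at most $C\gamma$. This proves (a).

For (b), note that $\mathbb E[\langle w,e_t\rangle^2\mid\mathcal F]\le C\|w\|^2\max_i\|\delta_i\|/N\le C\|w\|^2\sqrt\gamma$.

For (c), the density is Lipschitz, so $\mathbb E[\bar m_i\mid\mathcal F]=-D_i\delta_i+O(\|\delta_i\|^2)$. By (3), $(S\delta_i,0)=J_iD_i\delta_i$. Hence

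$$
\|\mathbb E[\bar\zeta_i\mid\mathcal F]\|\le C(\|\bar J_i^2-J_i\|\|\delta_i\|+\|\delta_i\|^2).
$$

By Lemma 2, the square of this bound has mean at most $C(r^2\|\delta_i\|^2+\|\delta_i\|^4)$ given $\mathcal F_0$. Lemma 1 completes the proof. ∎

**Lemma 4** (Averaging the Jacobian noise). *For $I=I_3$,*

$$
\|\Xi_I\|_F=O_p(r^2),\qquad\|\hat y-y\|=O_p(r),\qquad|\langle\hat w,\hat\zeta\rangle-\langle\bar w,\bar\zeta\rangle|\le(1+\|\hat u\|)\,O_p(r^2T^{-1/2}).
$$

*Proof.* Let $z$ be either $\hat\xi^2_{t'}$ or $\hat\zeta$, and put $\bar z=\mathbb E[z\mid\mathcal G]$. Set $b_i=1$ in the first case and $b_i=\|\delta_i\|+\|\bar m_i\|$ in the second, and write $b^2=N^{-1}\sum_ib_i^2$. Then $\|z_i\|\le Cb_i$, and $z_i$ has conditional variance at most $CNr^4b_i^2$ by Lemma 2. Decompose

$$
\langle\Pi\hat\xi^1_t,z\rangle-\langle\Pi\bar\xi^1_t,\bar z\rangle=\langle\hat\xi_t^1-\bar\xi_t^1,\Pi z\rangle+\langle\Pi\bar\xi_t^1,z-\bar z\rangle.\tag{14}
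$$

Given $\mathcal G$ and $z$, the first term is an average of independent centred variables. Its second moment is at most $Cr^4\|\Pi z\|^2\le Cr^4b^2$. The components of $\Pi\bar\xi_t^1$ are bounded, so the second term obeys the same bound given $\mathcal G$. So does $\langle\iota c,z-\bar z\rangle$.

For $z=\hat\xi_{t'}^2$, expression (14) is $n$ times an entry of $\Xi_I$. This proves the first claim. The bound on $\langle\iota c,z-\bar z\rangle$ and Lemma 3(a) prove the second.

For $z=\hat\zeta$, we have $\mathbb E[\|\bar m_i\|^2\mid\mathcal F_0]\le C(1/T+\|\delta_i\|^2)$, so $b^2=O_p(1/T)$. Denoting (14) by $\nu_t$, we get

$$
\langle\hat w,\hat\zeta\rangle-\langle\bar w,\bar\zeta\rangle=\langle\iota c,\hat\zeta-\bar\zeta\rangle-n^{-1/2}\sum_t\hat u_t\nu_t,\qquad\frac1n\sum_t\nu_t^2=O_p(r^4/T).
$$

The Cauchy–Schwarz inequality gives the third claim. ∎

Call $I$ *$L$-regular* if $\|M_1-M\|$, $\|M_2-M\|$ and $\|\hat y-y\|$ are at most $Lr$, and $\|\Xi_I\|_F\le L^2r^2$. Subsets of an $L$-regular set are $L$-regular.

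**Lemma 5** (Perturbation and stability). *Suppose that $I$ is $L$-regular, $L\ge1$ and $L\eta\le1/12$. Then $\hat\Omega$ is invertible and*

*(a) $\|\hat u\|\le C\sqrt{V_I}/\lambda$ and $\|\bar w_I\|\le C\sqrt{V_I/\lambda}$;*

*(b) $\|\bar w_I-w_I\|_I\le CL\eta\sqrt{V_I}$ and $|\hat V_I-V_I|\le CL\eta V_I$;*

*(c) $\sum_{t\in I}\|\bar w_{I\setminus t}-\bar w_I\|^2\le CV_I/\lambda$.*

*Proof.* Write $\varepsilon=L\eta$, $u=\Omega^{-1}y$ and $b=\sqrt{V_I/\lambda}\ge\max\{1,\|\Omega^{-1/2}y\|\}$. We have

$$
\hat\Omega-\Omega=(M_2-M)M^*+M(M_1-M)^*+(M_2-M)(M_1-M)^*+\Xi_I .
$$

Since $\|\Omega^{-1/2}M\|\le1$ and $\|\Omega^{-1/2}\|\le\lambda^{-1/2}$, it follows that $\|\Omega^{-1/2}(\hat\Omega-\Omega)\Omega^{-1/2}\|\le2\varepsilon+2\varepsilon^2\le3\varepsilon$. Hence

$$
\hat\Omega^{-1}=\Omega^{-1/2}(\mathrm{Id}+\Theta)\Omega^{-1/2},\qquad\|\Theta\|\le4\varepsilon\le\tfrac13.\tag{15}
$$

Also $\|\Omega^{-1/2}(\hat y-y)\|\le\varepsilon$ and $\|M_1^*\Omega^{-1/2}\|\le1+\varepsilon$. Therefore

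$$
\|\Omega^{1/2}(\hat u-u)\|\le C\varepsilon b,\qquad\|\Omega^{1/2}\hat u\|\le Cb,\qquad|\hat y'\hat u-y'u|\le C\varepsilon b^2 .
$$

This gives (a) and the second part of (b).

Let $v=w_I-\bar w_I=(M_1-M)^*\hat u+M^*(\hat u-u)$. Then $v=\Pi v$ and $\|v\|\le C\varepsilon b$. Subtracting $\Omega u=y$ from $\hat\Omega\hat u=\hat y$ gives

$$
Mv=(M-M_2)M_1^*\hat u+(\hat y-y)-\lambda(\hat u-u)-\Xi_I\hat u .
$$

Each term has norm at most $C\varepsilon\sqrt\lambda\,b$. Since $\|v\|_I^2=\|Mv\|^2+\lambda\|v\|^2$, part (b) follows.

For (c), let $\mathbf e_t$ be a coordinate vector. The vector

$$
\hat u-\hat\Omega^{-1}\mathbf e_t\,\hat u_t/(\hat\Omega^{-1})_{tt}
$$

has $t$th coordinate zero and solves the system with period $t$ deleted. By (15), $(\hat\Omega^{-1})_{tt}\ge\frac23(\Omega^{-1})_{tt}$ and $\|M_1^*\hat\Omega^{-1}\mathbf e_t\|^2\le C(\Omega^{-1})_{tt}$. Moreover, $1/(\Omega^{-1})_{tt}\le\Omega_{tt}\le\lambda+C/n\le C\lambda$. Thus $\|\bar w_{I\setminus t}-\bar w_I\|^2\le C\lambda\hat u_t^2$. Summing over $t$ and using (a) proves (c). ∎

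**Lemma 6** (Estimated weights). *For $I=I_3$,*

$$
\|\hat u\|=O_p(\sqrt V/\lambda),\quad\|\bar w\|=O_p(\sqrt{V/\lambda}),\quad\hat V_I/V=1+O_p(\eta),\quad\sigma^2(\bar w-w_\lambda)=O_p(\eta^2V).
$$

*Proof.* Fix $t_0\in I_4$, put $I_+=I\cup\{t_0\}$, and let $I'$ be either $I$ or $I_+$. Then $\mathbb EV_{I'}\le\mathbb E\|w_\lambda\|_{I'}^2\le2V$.

The first-order condition for $w_{I'}$ gives

$$
\|w_\lambda-w_{I'}\|_{I'}^2=\langle z,w_\lambda-w_{I'}\rangle,\qquad z=\Pi\Big\{\frac1n\sum_{t\in I'}\langle w_\lambda,\xi_t\rangle\xi_t+\lambda w_\lambda\Big\}.
$$

That for $w_\lambda$ reads $\Pi\{\mathbb E[\langle w_\lambda,\xi_t\rangle\xi_t]+\lambda w_\lambda\}=0$, so $\mathbb E\|z\|^2\le CV/n$. Therefore

$$
\mathbb E\|w_{I'}-w_\lambda\|^2_{I'}\le\mathbb E\|z\|^2/\lambda\le C\eta^2V.\tag{16}
$$

Next, $V_I=\|w_\lambda\|_I^2-\|w_I-w_\lambda\|_I^2$. The first term has mean $V$ and variance at most $C\|w_\lambda\|^2V/n\le C\eta^2V^2$. So $V_I/V=1+O_p(\eta)$.

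Let $\mathcal E$ be the event that $I$ is $L$-regular and $V_I\le LV$. By Lemmas 3(a) and 4, $\liminf P(\mathcal E)$ is arbitrarily close to one for a large fixed $L$. Lemma 5 now gives the first three claims.

For the last claim, let constants depend on $L$, and let $\mathcal E_+$ be the event that $I_+$ is $2L$-regular. Given $\mathcal F$, the periods in $I_+$ are exchangeable, and $\mathcal E_+$ is symmetric in them. By Lemma 5 and (16),

$$
\begin{aligned}
\mathbb E\big[\langle\bar w-w_\lambda,\xi_{t_0}\rangle^2\mathbb 1_{\mathcal E_+}\big]
&=\mathbb E\Big[\frac{\mathbb 1_{\mathcal E_+}}{n+1}\sum_{t\in I_+}\langle\bar w_{I_+\setminus t}-w_\lambda,\xi_t\rangle^2\Big]\\
&\le\mathbb E\Big[\mathbb 1_{\mathcal E_+}\Big\{2\|\bar w_{I_+}-w_\lambda\|_{I_+}^2+\frac{CV_{I_+}}{n\lambda}\Big\}\Big]\le C\eta^2V .
\end{aligned}
$$

Adding one period increases $\|M_k-M\|$ and $\|\hat y-y\|$ by at most a fixed multiple of $n^{-1/2}$, which is below $Lr$ for large $L$. On $\mathcal E\setminus\mathcal E_+$ we must therefore have $\|\Xi_{I_+}\|_F>4\|\Xi_I\|_F$. Row and column $t_0$ then carry more than $15/16$ of $\|\Xi_{I_+}\|_F^2$. These shares sum to at most two over all indices, so at most two indices can have this property. Exchangeability gives $P(\mathcal E\setminus\mathcal E_+)\le2/(n+1)$.

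On $\mathcal E$, Lemma 5(a) gives $\langle\bar w-w_\lambda,\xi_{t_0}\rangle^2\le CV/\lambda$. The event $\mathcal E\setminus\mathcal E_+$ thus contributes at most $CV/(n\lambda)\le C\eta^2V$. Since $\xi_{t_0}$ is independent of $(\bar w,\mathcal E)$, we conclude that $\mathbb E[\sigma^2(\bar w-w_\lambda)\mathbb 1_{\mathcal E}]\le C\eta^2V$. ∎

**Lemma 7** (Restoring the model with a rare shock). *Take a sequence $P\in\mathcal P^\circ$. Obtain $Q$ by multiplying the law of $B_t$ by a density that tends uniformly to one. Let $\theta_i^*$ have a common slope, with $\max_i\|\theta_i^*-\theta_i\|\to0$ and*

$$
\max_i\mathbb E_Q\big|\mathbb E_Q[\psi(Y_{it}-Z_{it}'\theta_i^*)\mid X_{it}]\big|\le\gamma,\qquad0<\gamma\to0 .
$$

*Then eventually there is $P^*\in\mathcal P$ with parameters $\theta_i^*$ that differs from $Q$ only by one additional value of $B_t$, of probability at most $C\gamma$.*

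*Proof.* The signed measure $\mu_i(dx)=\mathbb E_Q[\psi(Y_{it}-Z_{it}'\theta_i^*);X_{it}\in dx]$ has total variation norm at most $\gamma$. Choose a probability measure $\nu_i\ge|\mu_i|/\gamma$ on $\{\|x\|\le C_0\}$. Let $\tau_0=\min\{\tau,1-\tau\}/2$, and give the new state the probability $\pi$ that solves $\pi/(1-\pi)=\gamma/\tau_0$.

In that state, draw $X_{it}$ from $\nu_i$. Draw $Y_{it}-Z_{it}'\theta_i^*$ from a unit-variance normal law, located so that $\psi$ has conditional mean

$$
-\frac{\tau_0}\gamma\frac{d\mu_i}{d\nu_i}(X_{it})\in[-\tau_0,\tau_0].
$$

The total defect is $(1-\pi)\mu_i-\pi\tau_0\mu_i/\gamma=0$, so (2) holds exactly. Assumptions 1 and 2 hold by construction. Each $H_i$ changes by $o(1)$, uniformly in $i$, so Assumption 3 holds eventually. ∎

**Lemma 8** (Continuity of influence functions). *Suppose that two unit-level laws of $(Y,X)$ arising from $\mathcal P$ are at total variation distance $\gamma$. Then their influence functions $\xi$ and $\xi^*$, viewed as functions of $(Y,X)$, satisfy $\mathbb E\|\xi-\xi^*\|^2\le C\gamma$ under either law.*

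*Proof.* Both functions are bounded, so we may take $\gamma$ small. Let $\theta$ and $\theta^*$ be the two parameters. Under the first law, the gradient of the expected check loss at $\theta^*$ is $O(\gamma)$. This loss is convex, and strongly convex on a ball of fixed radius around $\theta$. Hence $\|\theta-\theta^*\|\le C\gamma$, and the two scores differ with probability at most $C\gamma$.

Under each law, the Jacobian equals $\mathbb E[K_b(Y-Z'\theta)\phi Z']+O(b+\gamma)$ for any $b\in(0,1]$. The two expectations differ by at most $C\gamma/b$. Taking $b=\sqrt\gamma$ bounds the difference of the Jacobians by $C\sqrt\gamma$. The claim follows because $J$ is Lipschitz on $\mathcal D$. ∎

## References

Ando, T. and J. Bai (2020). Quantile co-movement in financial markets: A panel quantile model with unobserved heterogeneity. *Journal of the American Statistical Association* 115, 266–279.

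Andrews, D. W. K. (2005). Cross-section regression with common shocks. *Econometrica* 73, 1551–1585.

Arellano, M., A. Higgins and M. Weidner (2026). Quantile methods in large panels with fixed effects. arXiv:2610.38665.

Arkhangelsky, D. and V. Korovkin (2019). On policy evaluation with aggregate time-series shocks. arXiv:1905.13660.

Avarucci, M. and P. Zaffaroni (2019). Robust nearly-efficient estimation of large panels with factor structures. arXiv:1902.11181.

Bahadur, R. R. and L. J. Savage (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics* 27, 1115–1122.

Bai, J., S. H. Choi and Y. Liao (2021). Feasible generalized least squares for panel data with cross-sectional and serial correlations. *Empirical Economics* 60, 309–326.

Carrasco, M. and J.-P. Florens (2000). Generalization of GMM to a continuum of moment conditions. *Econometric Theory* 16, 797–834.

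Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *Journal of Econometrics* 34, 305–334.

Chen, L., J. J. Dolado and J. Gonzalo (2021). Quantile factor models. *Econometrica* 89, 875–910.

Chiang, H. D., A. F. Galvao and C.-M. Wei (2026). Panel quantile regression with common shocks. arXiv:2602.19201.

Chiang, H. D., A. F. Galvao, C.-M. Wei and W. B. Wu (2026). Two-way fixed-effects panel quantile regression. arXiv:2611.35144.

Chiang, H. D. and W. B. Wu (2026). Bias correction and inference for panel quantile regression. arXiv:2610.36443.

Galvao, A. F., J. Gu and S. Volgushev (2020). On the unbiased asymptotic normality of quantile regression with fixed effects. *Journal of Econometrics* 218, 178–215.

Galvao, A. F. and L. Wang (2015). Efficient minimum distance estimator for quantile regression fixed effects panel data. *Journal of Multivariate Analysis* 133, 1–26.

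Ingster, Y. I. and I. A. Suslina (2003). *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer.

Kato, K., A. F. Galvao and G. V. Montes-Rojas (2012). Asymptotics for panel quantile regression models with individual effects. *Journal of Econometrics* 170, 76–91.

Koenker, R. (2004). Quantile regression for longitudinal data. *Journal of Multivariate Analysis* 91, 74–89.

Newey, W. K. and J. M. Robins (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Pesaran, M. H. (2006). Estimation and inference in large heterogeneous panels with a multifactor error structure. *Econometrica* 74, 967–1012.

Zhang, T. (2003). Leave-one-out bounds for kernel methods. *Neural Computation* 15, 1397–1437.
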